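# Sharp Bounds for the Reduction of Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedlander, Martínez and Santos showed that a feasible horizontal linear complementarity problem with data $(Q,R,b)$ can be solved by minimization with simple bounds when $RQ^T$ is negative semidefinite. We determine how well such problems can be put in standard form by exchanging complementary variables. If $(Q,R)$ has rank $m\ge1$, some exchange gives $Q=-RM$ with $M$ positive semidefinite and $\|M\|_2\le\cot(\pi/4m)$. This bound is independent of the number of variables, covers non-reducible problems, and is attained for every $m$. Among reducible problems, Murty's matrix is the only worst case up to symmetry. We also find the exact worst case under the weaker hypothesis $\|(Q+R)^Tr\|\le\gamma\|(Q-R)^Tr\|$ for all $r$, with $M$ no longer required to be semidefinite. For every fixed $\gamma>1$ it grows like $\gamma^m$.

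**Key words:** Horizontal linear complementarity problem, reducibility, bound constrained minimization, principal pivoting, interlacing families, Chebyshev polynomials.

**AMS Subject Classifications.** 90C33, 15A60, 65F35

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,z\in\mathbb R^n$ with

$$Qx+Rz=b,\quad x^Tz=0,\quad x,z\ge0. \tag{1}$$

Its standard form is the linear complementarity problem (LCP)

$$z=Mx+q,\quad x^Tz=0,\quad x,z\ge0. \tag{2}$$

A *renaming* exchanges $x_j$ with $z_j$, together with the corresponding columns of $Q$ and $R$, for some set of indices $j$. We denote the resulting matrices by $\tilde Q,\tilde R$. The HLCP is *reducible* if some $\tilde R$ is nonsingular. It is then equivalent to (2) with $M=-\tilde R^{-1}\tilde Q$ and $q=\tilde R^{-1}b$, and we call this LCP a *reduction*. The HLCP is *monotone* if $Qu+Rv=0$ implies $u^Tv\ge0$. Every monotone problem is reducible; see [1], [6], [7], [16].

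Since a reduction can spoil the structure of the data, Friedlander, Martínez and Santos [4] work with (1) directly, through the problem

$$\text{Minimize } f(x,z)=\rho\|Qx+Rz-b\|^2+(x^Tz)^p\quad\text{subject to } x,z\ge0, \tag{3}$$

where $\rho>0$ and $p>1$. They prove that all its stationary points solve (1) if the system $Qx+Rz=b$, $x,z\ge0$ is feasible and $RQ^T$ is negative semidefinite. (Semidefinite matrices need not be symmetric.) Their Lemma 1 identifies this matrix hypothesis with monotonicity in the reducible case, and they point out that it also admits non-reducible problems.

These facts say nothing about the quality of the reductions. A badly scaled equation such as $z=10^6x$ is repaired by a renaming. On the other hand, the four reductions of the monotone system

$$x_1-z_1+x_2+z_2=b_1,\qquad x_2-z_2=b_2$$

all have a matrix $\begin{pmatrix}1&\pm2\\0&1\end{pmatrix}$, of norm $1+\sqrt2$. We ask how bad the best renaming can be. With $\|\cdot\|$ denoting the Euclidean and spectral norms, define

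$$\beta(Q,R)=\inf\{\|M\| : \tilde Q=-\tilde RM\text{ for some renaming}\}. \tag{4}$$

This makes sense for non-reducible problems too. To see how far the hypothesis of [4] can be relaxed, we study the condition

$$\|(Q+R)^Tr\|\le\gamma\,\|(Q-R)^Tr\|\quad\text{for all } r. \tag{5}$$

For $\gamma=1$ it says exactly that $RQ^T$ is negative semidefinite.

Let $N$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere, and let

$$V_{m,\gamma}=(I-\gamma N)^{-1}(I+\gamma N)=I+2\sum_{k=1}^{m-1}\gamma^kN^k. \tag{6}$$

Our main result is that, for $1\le m\le n$ and $\gamma\ge1$,

$$\max\{\beta(Q,R):\ \operatorname{rank}(Q,R)=m\text{ and (5) holds}\}=\|V_{m,\gamma}\|. \tag{7}$$

Thus the hypothesis of [4] is a borderline case:

- For $\gamma<1$, the triangle inequality gives $\beta\le(1+\gamma)/(1-\gamma)$ in every dimension.
- For $\gamma=1$, the worst value is $\cot(\pi/4m)\sim4m/\pi$.
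- For $\gamma>1$ and $m\ge2$, the worst value lies between $2\gamma^{m-1}$ and $2\gamma^m/(\gamma-1)$.

The matrix $V_{m,1}$ is Murty's matrix [11], which is used in [4] as the test problem VD1.

The closest earlier results concern pairs of rank $n$ with an additional symmetry, and they bound individual entries. When $RQ^T$ is skew-symmetric, a theorem of O'Dorney [12] gives a reduction with entries of modulus at most 1. Pick's inequality [13] then bounds its norm by $\cot(\pi/2n)$. When $RQ^T$ is symmetric, Mehrmann and Poloni [10] obtain moduli at most 1 on the diagonal and $\sqrt2$ off it. Poloni and Strabić [14] lower $\sqrt2$ to 1 in the semidefinite symmetric case. The constant $\cot(\pi/4m)$ appears as the norm of $V_{m,1}$ in the resolvent estimates of Davies and Simon [2], where no renaming is involved. We know of no earlier sharp bound for general monotone pairs, for pairs of deficient rank, or for $\gamma>1$.

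The entry bounds in [10] and [14] come from maximizing a determinant. To prove (7) we use instead the interlacing families of Marcus, Spielman and Srivastava [9]. The new step is an exact root bound, obtained by evaluating a two-variable expected determinant at real and complex points of a conic.

Section 2 contains the upper bounds and their consequences for (3). Section 3 gives the matching examples and identifies the worst monotone problem. Section 4 discusses what remains open.

## 2. Main Results

Let $m=\operatorname{rank}(Q,R)\ge1$. For symmetric matrices we use the semidefinite order $\preceq$. Given $c\ge0$, the equation $\tilde Q=-\tilde RM$ has a solution with $\|M\|\le c$ if and only if

$$\tilde Q\tilde Q^T\preceq c^2\tilde R\tilde R^T. \tag{8}$$

Necessity is clear. For sufficiency, let $M^T$ send $\tilde R^Tr$ to $-\tilde Q^Tr$ and vanish on the orthogonal complement of the range of $\tilde R^T$. This solution is $M=-\tilde R^+\tilde Q$, where $+$ denotes the pseudoinverse.

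We can factor $(Q,R)=P(Q_0,R_0)$, where $P$ has $m$ independent columns and $Q_0,R_0\in\mathbb R^{m\times n}$. Passing to $(Q_0,R_0)$ affects neither (5) nor (8). It also preserves $\tilde R^+\tilde Q$ whenever $\tilde R$ has rank $m$. We call this step *passing to full row rank*.

Put $A=(Q-R)/2$ and $B=(Q+R)/2$. The renamings are

$$\tilde Q=B+AD,\qquad \tilde R=B-AD,$$

where $D$ is a *sign matrix*, that is, a diagonal matrix with diagonal entries $d_j=\pm1$. Condition (5) reads $BB^T\preceq\gamma^2AA^T$, so it is invariant under renaming. Define

$$G=AA^T+BB^T,\qquad X_D=ADB^T+BDA^T.$$

Then $\tilde Q\tilde Q^T=G+X_D$ and $\tilde R\tilde R^T=G-X_D$. Hence (8) is equivalent to

$$X_D\preceq\frac{c^2-1}{c^2+1}\,G. \tag{9}$$

Below, $\mathbb E_D$ is the average over the $2^n$ sign matrices. The Chebyshev polynomials are defined by $T_m(\cos\theta)=\cos m\theta$ and $U_{m-1}(\cos\theta)=\sin m\theta/\sin\theta$.

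We need the following result of [9, Sections 3 and 4].

**LEMMA 1** (Marcus, Spielman and Srivastava). *Let $\xi_1,\dots,\xi_\ell$ be independent random vectors in $\mathbb C^m$, each taking finitely many values. Then the polynomial $\mathbb E\det(\lambda I-\sum_j\xi_j\xi_j^*)$ has only real roots. For some outcome, the largest eigenvalue of $\sum_j\xi_j\xi_j^*$ is at most the largest of these roots.*

The next lemma contains the main estimate.

**LEMMA 2.** *Let $A,B\in\mathbb R^{m\times n}$ be such that $S=AA^T-BB^T$ is positive definite, and define*

$$H(y,w)=\mathbb E_D\det\big((y-w)AA^T+(y+w)BB^T-X_D\big).$$

*(a) If $y>\cos(\pi/2m)$ and $w<T_m(y)/U_{m-1}(y)$, then $H(y,w)>0$.*

*(b) We have $H(1,0)\ge\det(AA^T)$, and $|H(y,0)|\le H(1,0)$ for $-1\le y\le1$.*

*Proof.* We first factor $H$. Let $A_j,B_j$ be the columns of $A,B$, and put $\eta_j=A_j-d_jB_j$. The matrix in the definition of $H$ equals

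$$(y-1)G+\sum_j\eta_j\eta_j^T-wS.$$

Fix a real $y$. For $a$ large, $(y-1)G+aS$ is positive semidefinite, so it can be written as $\sum_kg_kg_k^T$. Apply Lemma 1 to the random vectors $S^{-1/2}\eta_j$ and the constant vectors $S^{-1/2}g_k$, with $\lambda=w+a$. This gives

$$H(y,w)=\det S\,\prod_{j=1}^m\big(w_j(y)-w\big) \tag{10}$$

with real roots $w_1(y)\le\dots\le w_m(y)$. They depend continuously on $y$, because the leading coefficient in $w$ is a nonzero constant.

Next we compute $H$ on the conic $y^2-w^2=1$. Put $y-w=s$ and $y+w=1/s$. For $s>0$, the matrix in the definition of $H$ is $ZZ^T$, where $Z=s^{1/2}A-s^{-1/2}BD$.

For $K\subseteq J\subseteq\{1,\dots,n\}$ with $|J|=m$, let $\delta_{J,K}$ be the determinant whose columns, in the order of $J$, are $B_j$ for $j\in K$ and $A_j$ for $j\in J\setminus K$. The minor of $Z$ with column set $J$ is

$$\sum_{K\subseteq J}s^{m/2-|K|}\,\delta_{J,K}\prod_{j\in K}(-d_j).$$

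Products of signs over distinct sets $K$ are orthogonal with respect to $\mathbb E_D$. The Cauchy–Binet formula therefore gives

$$H\Big(\frac{s+s^{-1}}2,\frac{s^{-1}-s}2\Big)=h(s):=\sum_{k=0}^mh_ks^{m-2k},\qquad h_k=\sum_J\sum_{|K|=k}\delta_{J,K}^2\ge0. \tag{11}$$

Here $h_0=\det(AA^T)>0$. Both sides are Laurent polynomials in $s$, so (11) holds for every complex $s\ne0$. Taking $s=e^{i\theta}$ and using (10), we obtain

$$h(e^{i\theta})=\det S\,\prod_{j=1}^m\big(w_j(\cos\theta)+i\sin\theta\big). \tag{12}$$

Since the $w_j$ are real,

$$|H(\cos\theta,0)|\le|h(e^{i\theta})|\le h(1)=H(1,0).$$

Together with $h(1)\ge h_0$, this proves (b).

By (10), part (a) will follow from

$$w_j(y)\ge\frac{T_m(y)}{U_{m-1}(y)}\qquad\text{for all }j\text{ and all }y>\cos(\pi/2m). \tag{13}$$

Suppose first that $y=\cosh\theta$ with $\theta\ge0$. At $w=\sinh\theta$, every matrix in the definition of $H$ has the form $ZZ^T$, and $H=h(e^{-\theta})>0$. Decreasing $w$ adds a positive multiple of $S$ to these matrices, so $H$ stays positive. Hence

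$$w_j(\cosh\theta)>\sinh\theta. \tag{14}$$

For $\theta>0$, (10) and (11) yield

$$\prod_{j=1}^m\frac{w_j(y)+\sinh\theta}{w_j(y)-\sinh\theta}=\frac{h(e^\theta)}{h(e^{-\theta})}\le e^{2m\theta}.$$

Every factor exceeds 1 by (14), so every factor is at most $e^{2m\theta}$. Equivalently, $w_j(y)\ge\sinh\theta\coth m\theta$. This is (13) for $y>1$, and the case $y=1$ follows by continuity.

Now suppose that $y=\cos\theta$ with $0\le\theta<\pi/2m$. Let $\phi_j(\theta)\in[0,\pi)$ be the argument of the $j$-th factor in the product (12). Since $w_j(1)>0$ by (14), the function $\phi_j$ is continuous and $\phi_j(0)=0$.

By (11), $h(e^{i\theta})$ is a nonnegative combination, not identically zero, of unit numbers whose arguments lie in $[-m\theta,m\theta]$. As $m\theta<\pi/2$, it is nonzero and its principal argument lies in the same interval. The difference between this argument and $\sum_j\phi_j(\theta)$ is continuous, belongs to $2\pi\mathbb Z$, and vanishes at $\theta=0$. Consequently,

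$$\sum_j\phi_j(\theta)\le m\theta.$$

For $\theta>0$ we deduce that $0<\phi_j(\theta)\le m\theta$, and hence

$$w_j(y)=\sin\theta\cot\phi_j(\theta)\ge\sin\theta\cot m\theta.$$

This completes the proof of (13). QED

We will compare an arbitrary pair with the $m\times m$ pair $A=I$, $B=\gamma N$, for which $-R^{-1}Q=V_{m,\gamma}$. Given $t$, put

$$y=\tfrac t2(\gamma+\gamma^{-1}),\qquad w=\tfrac t2(\gamma-\gamma^{-1}). \tag{15}$$

For this particular pair, the matrix $(tG-X_I)/\gamma$ is

$$C(t)=\operatorname{diag}(2y,\dots,2y,\ y-w)-N-N^T.$$

Its leading block of order $m-1$ has determinant $U_{m-1}(y)$ and eigenvalues $2y-2\cos(k\pi/m)$, $1\le k<m$. Expanding along the last row, with $U_{-1}=0$, gives

$$\det C(t)=(y-w)U_{m-1}(y)-U_{m-2}(y)=T_m(y)-wU_{m-1}(y). \tag{16}$$

The squared singular values of $V_{m,\gamma}$ are the numbers $(1+t)/(1-t)$, where $t$ runs over the roots of $\det C(t)$. For $\gamma=1$ this determinant is $T_m(t)$. So the singular values of $V_{m,1}$ are

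$$\mu_k=\cot\frac{(2k-1)\pi}{4m},\qquad k=1,\dots,m. \tag{17}$$

**THEOREM 1.** *Suppose that $(Q,R)$ has rank $m\ge1$ and satisfies (5) with $\gamma\ge1$. Then*

$$\beta(Q,R)\le\|V_{m,\gamma}\|.$$

*In particular, $\beta(Q,R)\le\cot(\pi/4m)$ if $RQ^T$ is negative semidefinite.*

*Proof.* Pass to full row rank. Then $G$ is positive definite. So is $AA^T$, because $G\preceq(1+\gamma^2)AA^T$. Thus $\gamma'^2AA^T-BB^T$ is positive definite for every $\gamma'>\gamma$. Since $\|V_{m,\gamma}\|$ is continuous in $\gamma$, we may assume that $\gamma^2AA^T-BB^T$ itself is positive definite.

Put $c=\|V_{m,\gamma}\|\ge1$ and $\tau=(c^2-1)/(c^2+1)\ge0$. We claim that

$$\chi(t):=\mathbb E_D\det(tG-X_D)>0\qquad\text{for all }t>\tau. \tag{18}$$

Fix $t>\tau$ and define $y>0$ and $w\ge0$ by (15). The comparison pair satisfies (9) with $D=I$, so $C(t)$ is positive definite. Its leading block shows that $y>\cos(\pi/m)$ and $U_{m-1}(y)>0$; for $m=1$ these inequalities are immediate. By (16),

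$$T_m(y)>wU_{m-1}(y)\ge0.$$

Since $T_m\le0$ on $[\cos(\pi/m),\cos(\pi/2m)]$, it follows that $y>\cos(\pi/2m)$. Therefore $(y,w)$ satisfies the assumptions of Lemma 2(a).

Apply that lemma to $\gamma^{1/2}A$ and $\gamma^{-1/2}B$. This rescaling leaves $X_D$ unchanged, and by (15),

$$(y-w)\gamma AA^T+(y+w)\gamma^{-1}BB^T=tG.$$

So the conclusion of the lemma is (18).

Finally, let $\xi_j=G^{-1/2}(B_j+d_jA_j)$. Then

$$\sum_j\xi_j\xi_j^T=I+G^{-1/2}X_DG^{-1/2}.$$

The expected characteristic polynomial of this matrix is $\chi(\lambda-1)/\det G$. By (18) its roots are at most $1+\tau$. Lemma 1 provides a sign matrix $D$ with $X_D\preceq\tau G$, which is (9). QED

For a non-reducible problem, (8) does not by itself supply a positive semidefinite $M$. When $\gamma=1$, one can be found without increasing the norm bound. This gives a quantitative form of [4, Lemma 1] with no nonsingularity assumption. The construction is a finite-dimensional version of the Friedrichs extension of a sectorial operator [8, Chapter VI].

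**COROLLARY 1.** *Let $(Q,R)$ have rank $m\ge1$. Then $RQ^T$ is negative semidefinite if and only if there are a renaming and a positive semidefinite $M\in\mathbb R^{n\times n}$ such that*

$$\tilde Q=-\tilde RM,\qquad\|M\|\le\cot(\pi/4m).$$

*In that case, if (1) is feasible, there is a $q$ such that (2) is feasible and all its solutions solve the renamed HLCP.*

*Proof.* If such an $M$ exists, then $\tilde R\tilde Q^T=-\tilde RM^T\tilde R^T$ is negative semidefinite. This property is invariant under renaming.

Conversely, let $c=\cot(\pi/4m)$ and take a renaming that satisfies (8). Define

$$W_0=\{(\tilde R^Tr,\,-\tilde Q^Tr/c):r\in\mathbb C^n\}$$

and

$$\Phi(u,v)=(u-iv)^*(u+iv)=\|u\|^2-\|v\|^2+2i\operatorname{Re}(u^*v).$$

The real and imaginary parts of $\Phi$ are nonnegative on $W_0$. Put

$$L=\{u-iv:(u,v)\in W_0\},\qquad W_1=\{(g,-ig):g\in L^\perp\}.$$

Adding an element of $W_1$ to an element of $W_0$ leaves $u-iv$ unchanged and changes $u+iv$ by a vector of $L^\perp$. Hence it does not change $\Phi$. So $\|v\|\le\|u\|$ and $\operatorname{Re}(u^*v)\ge0$ on $W=W_0+W_1$.

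On $W$, the map $(u,v)\mapsto u-iv$ has image $L$, and its kernel contains $W_1$. Thus $\dim W\ge n$. It follows that $W$ is the graph $v=Yu$ of a complex $n\times n$ matrix with $\|Y\|\le1$ and $\operatorname{Re}(u^*Yu)\ge0$ for all $u$.

Let $M^T$ be the entrywise real part of $cY$. Then $\|M\|\le c$ and $M$ is positive semidefinite. Taking real parts in $cY\tilde R^T=-\tilde Q^T$ gives $\tilde Q=-\tilde RM$.

If $(\bar x,\bar z)$ is feasible for the renamed HLCP, set $q=\bar z-M\bar x$. The last assertion follows from the identity $\tilde Qx+\tilde Rz-b=\tilde R(z-Mx-q)$. QED

We can now measure the effect of a reduction on the objective function of (3).

**COROLLARY 2.** *Suppose that $(Q,R)$ has orthonormal rows and satisfies (5) with $\gamma\ge1$. For a reduction of the HLCP, let $\tilde f$ be the objective function (3) of the resulting LCP, written in the original variables. Then there is a reduction for which*

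$$f\le\tilde f\le\big(1+\|V_{n,\gamma}\|^2\big)f\qquad\text{for all }x,z\ge0.$$

*For $\gamma=1$ the factor is $1/\sin^2(\pi/4n)$.*

*Proof.* Take the renaming and the matrix $M$ given by Theorem 1. We have

$$I=\tilde Q\tilde Q^T+\tilde R\tilde R^T=\tilde R(I+MM^T)\tilde R^T.$$

Hence $\tilde R$ is nonsingular, $\|\tilde R\|\le1$ and $\|\tilde R^{-1}\|^2=1+\|M\|^2$. With $r=Qx+Rz-b$, the result follows from $\tilde f=\rho\|\tilde R^{-1}r\|^2+(x^Tz)^p$. QED

Under the hypothesis of [4] we can also control the other singular values. For a renaming with $\operatorname{rank}\tilde R=m$, let $\sigma_1\ge\dots\ge\sigma_m$ be the $m$ largest singular values of $\tilde R^+\tilde Q$.

**THEOREM 2.** *Suppose that $(Q,R)$ has rank $m\ge1$ and that $RQ^T$ is negative semidefinite.*

*(a) For each $0<\alpha\le2$, some renaming with $\operatorname{rank}\tilde R=m$ satisfies $\sum_k\sigma_k^\alpha\le\sum_k\mu_k^\alpha$, with $\mu_k$ as in (17).*

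*(b) Some renaming with $\operatorname{rank}\tilde R=m$ satisfies $\sigma_k\le4m/k$ for all $k=1,\dots,m$.*

*Proof.* Pass to full row rank and define $\chi$ as in (18). Apply Lemma 2(b) to $A$ and $(1-\varepsilon)B$, and let $\varepsilon\downarrow0$. We get $\chi(1)>0$ and $|\chi|\le\chi(1)$ on $[-1,1]$.

A real polynomial of degree at most $m$ that is bounded by 1 in modulus on $[-1,1]$ is bounded by $|T_m|$ on the rest of the real line [15]. Thus $|\chi(t)|\le\chi(1)|T_m(t)|$ for real $|t|\ge1$.

Give each renaming the probability $2^{-n}\det(\tilde R\tilde R^T)/\chi(1)$, and denote the corresponding expectation by $\mathbb E'$. Only renamings with $\operatorname{rank}\tilde R=m$ have positive probability. For $u>0$, $u\ne1$, put $t=(1+u^2)/(1-u^2)$. Then

$$\begin{aligned}\mathbb E'\prod_k(1+u^2\sigma_k^2)&\le\frac{\mathbb E_D\det(\tilde R\tilde R^T+u^2\tilde Q\tilde Q^T)}{\chi(1)}=\frac{(1-u^2)^m\chi(t)}{\chi(1)}\\ &\le|(1-u^2)^mT_m(t)|=\frac{(1+u)^{2m}+(1-u)^{2m}}2=\prod_k(1+u^2\mu_k^2).\end{aligned} \tag{19}$$

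The first inequality holds because the renamings of probability zero contribute nonnegative determinants. The last equality follows by comparing roots and constant terms as polynomials in $u^2$. By continuity, the resulting bound also holds at $u=1$.

Jensen's inequality now gives

$$\mathbb E'\sum_k\log(1+u^2\sigma_k^2)\le\sum_k\log(1+u^2\mu_k^2).$$

For $0<\alpha<2$ and $\sigma\ge0$, the integral $\int_0^\infty\log(1+u^2\sigma^2)u^{-1-\alpha}\,du$ equals $\sigma^\alpha$ times a finite positive constant. Integrating, we obtain $\mathbb E'\sum_k\sigma_k^\alpha\le\sum_k\mu_k^\alpha$. Letting $\alpha\uparrow2$ extends this to $\alpha=2$. Part (a) follows.

For (b), take $u=k/m$. The bound in (19) is then at most $e^{2k}$. If $\sigma_k>4m/k$, the product on the left exceeds $17^k$. By Markov's inequality, this event has probability at most $(e^2/17)^k<2^{-k}$. So, with positive probability, none of these $m$ events occurs. QED

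**REMARKS.** Lemma 2 and Theorem 1 also hold for complex data. In the proofs one replaces transposes by conjugate transposes and $\delta_{J,K}^2$ by $|\delta_{J,K}|^2$.

This has a consequence for the Lagrangian subspaces of [10], where $(Q,R)$ has rank $n$ and $RQ^*$ is Hermitian, possibly indefinite. The pair $(Q,iR)$ satisfies (5) with $\gamma=1$, and column factors of modulus one do not affect (8). Hence $\beta(Q,R)\le\cot(\pi/4n)$. For $n\ge3$ this improves the bound $1+\sqrt2(n-1)$ implied by the entry estimates of [10].

Over $\mathbb C$ the new constant is sharp for this class. Let $K$ be a cyclic permutation matrix with one nonzero entry replaced by $i$, and take $Q=I+K$, $R=i(I-K)$. Up to column factors of modulus one, the renamings are $(I+KD,\ I-KD)$. Each $KD$ is unitary, and its eigenvalues $\lambda$ are the $n$-th roots of $i$ or of $-i$. So every reduction has norm $\max_\lambda|1+\lambda|/|1-\lambda|=\cot(\pi/4n)$.

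## 3. Worst-Case Examples

We return to real data. We first show that the preceding constants cannot be lowered, and then find all the monotone problems that attain the bound of Theorem 1.

### 3.1. A bidiagonal family

For $1\le m\le n$ and $\gamma\ge1$, consider the $n\times n$ matrices

$$Q=\begin{pmatrix}I+\gamma N&0\\0&0\end{pmatrix},\qquad R=\begin{pmatrix}\gamma N-I&0\\0&0\end{pmatrix}. \tag{20}$$

The nontrivial equations of the HLCP are

$$x_j-z_j+\gamma(x_{j+1}+z_{j+1})=b_j\quad(j<m),\qquad x_m-z_m=b_m. \tag{21}$$

**THEOREM 3.** *The pair (20) has rank $m$ and satisfies (5). Moreover:*

*(a) For every renaming, $\tilde R$ has rank $m$ and $\tilde R^+\tilde Q$ has the same nonzero singular values as $V_{m,\gamma}$. Consequently (7) holds. For $\gamma=1$, the bounds of Corollary 1 and Theorem 2(a) are attained.*

*(b) Let $m=n$ and scale the rows of $(Q,R)$ to unit length. The rows are then orthonormal. For every $b$, all stationary points of (3) solve the HLCP. For every $b$ and every reduction, there are $x,z\ge0$ at which*

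$$\tilde f=\big(1+\|V_{n,\gamma}\|^2\big)f>0.$$

*Proof.* On the leading block we have $A=I$ and $B=\gamma N$. This gives the rank, and (5) follows from $NN^T\preceq I$.

On the same block, a renaming has $\tilde Q=D(I+\gamma DN)$ and $\tilde R=-D(I-\gamma DN)$. Choose a sign matrix $F$ with $F_{jj}F_{j+1,j+1}=d_j$ for $j<m$. Then $DN=FNF$, and so

$$-\tilde R^{-1}\tilde Q=FV_{m,\gamma}F. \tag{22}$$

Every solution $M$ of the full equation $\tilde Q=-\tilde RM$ has (22) as its leading block, and $-\tilde R^+\tilde Q$ is this block bordered by zeros. This proves (a). Note that every sign matrix $F$ arises from some $D$.

Now let $m=n$. The matrix $QQ^T+RR^T=2(I+\gamma^2NN^T)$ is diagonal, so the scaled rows are orthonormal.

For the stationary points we use the componentwise form of the argument in [4]; compare [3]. Let $r$ be the residual at a stationary point and put $\lambda=p(x^Tz)^{p-1}$. There are multipliers $\nu,\nu'\ge0$, with $x_j\nu_j=z_j\nu_j'=0$ for all $j$, such that

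$$2\rho Q^Tr=\nu-\lambda z,\qquad2\rho R^Tr=\nu'-\lambda x.$$

Therefore

$$4\rho^2(Q^Tr)_j(R^Tr)_j=\nu_j\nu_j'+\lambda^2x_jz_j\ge0.$$

Let $r_j'$ be $r_j$ multiplied by the scale factor of row $j$, and put $r_0'=0$. The last inequality says that $\gamma^2(r_{j-1}')^2\ge(r_j')^2$. By induction $r=0$, and the point solves the HLCP by [4, Corollary 1(a)].

Finally, fix a reduction. As in the proof of Corollary 2, $\|\tilde R^{-1}\|^2=1+\|V_{n,\gamma}\|^2$. Choose $r\ne0$ with $\|\tilde R^{-1}r\|=\|\tilde R^{-1}\|\,\|r\|$. Back substitution in (21) solves the HLCP for any right-hand side, in particular for $b+r$. At that solution, the functions associated with $b$ take the values $f=\rho\|r\|^2$ and $\tilde f=\rho\|\tilde R^{-1}r\|^2$, as required. QED

For $k\le m/2$, formula (17) gives $\mu_k\ge m/(2k)$. In that range, Theorem 2(b) is therefore optimal up to a constant factor.

### 3.2. The worst monotone problem

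We have $V_{n,1}+V_{n,1}^T=2ee^T$, where $e=(1,\dots,1)^T$. So problem VD1 is monotone, although [4] describes it as non-monotone. We show that it is the only extremal monotone problem. The argument combines the determinant maximization of [10] with an ordering idea of Pick [13]. It also gives a constructive proof of Theorem 1 in the case $m=n$, $\gamma=1$.

**THEOREM 4.** *Let the HLCP be monotone. Take a reduction for which $|\det\tilde R|$ cannot be increased by exchanging one or two further pairs of columns. Then its matrix satisfies $\|M\|\le\cot(\pi/4n)$. Equality holds if and only if some reduction of the HLCP has matrix $V_{n,1}$, up to a simultaneous permutation of rows and columns.*

*Proof.* The matrix $M$ is positive semidefinite. Exchanging the pairs in a set $J$ multiplies $|\det\tilde R|$ by $|\det M_{JJ}|$. Hence the principal minors of $M$ of orders one and two are at most 1. Thus $0\le M_{jj}\le1$ and, for $j\ne k$,

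$$(M_{jk}+M_{kj})^2\le4M_{jj}M_{kk}\le4,$$

$$(M_{jk}-M_{kj})^2\le4(M_{jj}M_{kk}-M_{jk}M_{kj})\le4.$$

It follows that $|M_{jk}|+|M_{kj}|\le2$.

Choose unit vectors $u,v$ with $u^TMv=\|M\|$, and let $\bar u,\bar v$ be their vectors of absolute values. Order the points $(\bar u_j,\bar v_j)$ by polar angle, placing zero points anywhere. Then $\bar u_j\bar v_k\ge\bar u_k\bar v_j$ for $j<k$. Writing $V=V_{n,1}$, we get

$$\|M\|=u^TMv\le\sum_j\bar u_j\bar v_j+2\sum_{j<k}\bar u_j\bar v_k=\bar u^TV\bar v\le\|V\|. \tag{23}$$

Suppose that equality holds. Then $V\bar v=\|V\|\bar u$ and $V^T\bar u=\|V\|\bar v$. All entries of $V^TV$ are positive, so $\bar v>0$ and $\bar u>0$. Subtracting consecutive rows in these two equations gives

$$\|V\|(\bar u_j-\bar u_{j+1})=\bar v_j+\bar v_{j+1},\qquad\|V\|(\bar v_{j+1}-\bar v_j)=\bar u_j+\bar u_{j+1}.$$

Hence $\bar u_j\bar v_k>\bar u_k\bar v_j$ whenever $j<k$.

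Equality in the diagonal terms of (23) forces $M_{jj}=1$ and shows that $u_j,v_j$ have a common sign $F_{jj}$. Equality in the other terms then forces $M_{jk}=2F_{jj}F_{kk}$ and $M_{kj}=0$ for $j<k$. So $M=FVF$, and by (22) a further renaming turns it into $V$. The converse follows from Theorem 3(a). QED

## 4. Final Remarks

Formula (7) quantifies the case made in [4] for working with the horizontal form. For reducible problems with orthonormal rows that satisfy the hypothesis of [4], the best reduction changes the objective of (3) by a factor of at most $1/\sin^2(\pi/4n)$. For any fixed $\gamma>1$, there are bidiagonal problems with orthonormal rows that satisfy (5) and for which every stationary point of (3) is a solution. Yet every reduction of these problems fills a whole triangle and has exponentially large norm.

All the bounds concern renamings in the given units of the variables. Rescaling the variables changes (3), (4) and in general (5), and it is not covered here. Nor do we determine the best constants for subclasses. For example, when $Q$ is an orthogonal projector and $R=I-Q$, the question becomes the submatrix selection problem of Goreinov, Tyrtyshnikov and Zamarashkin [5], on which our results give nothing new.

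Theorem 4 provides a finite pivoting procedure for monotone problems. For non-reducible problems, and for $\gamma>1$, Theorem 1 proves only the existence of a good renaming. We do not know whether one that meets the sharp bound can be found in polynomial time.

## References

1. J.F. Bonnans and C.C. Gonzaga, "Convergence of interior point algorithms for the monotone linear complementarity problem", *Mathematics of Operations Research* **21** (1996) 1–25.
2. E.B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle", *Journal of Approximation Theory* **141** (2006) 189–213.
3. L. Fernandes, A. Friedlander, M. Guedes and J. Júdice, "Solution of a general linear complementarity problem using smooth optimization and its application to bilinear programming and LCP", *Applied Mathematics and Optimization* **43** (2001) 1–19.
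4. A. Friedlander, J.M. Martínez and S.A. Santos, "Solution of linear complementarity problems using minimization with simple bounds", *Journal of Global Optimization* **6** (1995) 253–267.
5. S.A. Goreinov, E.E. Tyrtyshnikov and N.L. Zamarashkin, "A theory of pseudoskeleton approximations", *Linear Algebra and its Applications* **261** (1997) 1–21.
6. M.S. Gowda, "On reducing a monotone horizontal LCP to an LCP", *Applied Mathematics Letters* **8** (1995) 97–100.
7. O. Güler, "Generalized linear complementarity problems", *Mathematics of Operations Research* **20** (1995) 441–448.
8. T. Kato, *Perturbation Theory for Linear Operators*, Springer, Berlin, 1966.
9. A.W. Marcus, D.A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem", *Annals of Mathematics* **182** (2015) 327–350.
10. V. Mehrmann and F. Poloni, "Doubling algorithms with permuted Lagrangian graph bases", *SIAM Journal on Matrix Analysis and Applications* **33** (2012) 780–805.
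11. K.G. Murty, *Linear Complementarity, Linear and Nonlinear Programming*, Heldermann Verlag, Berlin, 1988.
12. E. O'Dorney, "Minimizing the Cayley transform of an orthogonal matrix by multiplying by signature matrices", *Linear Algebra and its Applications* **448** (2014) 97–103.
13. G. Pick, "Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen", *Zeitschrift für Angewandte Mathematik und Mechanik* **2** (1922) 353–357.
14. F. Poloni and N. Strabić, "Principal pivot transforms of quasidefinite matrices and semidefinite Lagrangian subspaces", *Electronic Journal of Linear Algebra* **31** (2016) 200–231.
15. T.J. Rivlin, *Chebyshev Polynomials*, second edition, Wiley, New York, 1990.
16. R.H. Tütüncü and M.J. Todd, "Reducing horizontal linear complementarity problems", *Linear Algebra and its Applications* **223/224** (1995) 717–729.
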